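# Negation Saves Variables in Many-Sorted Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-sorted logic, if a self-join-free *quantified conjunctive query* (*QCQ*) is equivalent to a first-order sentence with $k$ variables, then it can be rewritten into a QCQ with $k$ variables. We ask whether this remains true when variables have sorts and are counted sort by sort. It does not: a two-sorted conjunctive query with five atoms can be expressed with three variables of one sort and two of the other, but only by using negation. We then determine the largest possible saving. For self-join-free QCQs with at most $m$ atoms, with no restriction on arities or on the number of sorts, it is a factor of $\Theta(\log m)$. With $d$ sorts, the largest saving is $\Omega(\sqrt{\log d})$ and $O(\log d)$.

## 1 Introduction

**Background.** The number of variables in a query bounds the arity of the relations that arise when it is evaluated bottom-up. An optimiser may therefore look for an equivalent query with fewer variables, and it matters whether the search can be confined to the language of the original query. Several results say that it can. Bova and Chen [BC19] proved this for existential-positive queries, and Rossman [Ros25] obtained a finite homomorphism preservation theorem that respects both the number of variables and the quantifier rank. Chen, Mogavero and Thompson [CMT26] treated self-join-free QCQs, which are built with $\land$, $\exists$ and $\forall$ from atoms with distinct relation symbols. For these queries, the rewriting rules of Chen and Mengel [CM26] reach the minimum over all of first-order logic. Negation is thus of no help.

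**Sorts.** Database attributes have types, and a variable ranging over customers cannot be reused for products. In many-sorted logic the number of variables becomes a vector $\mathbf k=(k_1,\dots,k_d)$, with one entry for each sort. If sort $s$ has $n_s$ elements, every intermediate relation then has at most $\prod_s n_s^{k_s}$ tuples.

It is observed in [CMT26] that sorts break the correspondence between the number of variables and the *width*, the largest number of free variables in a subformula. That article goes on to study width. We study the other measure.

> If a self-join-free QCQ is equivalent to a first-order sentence with $k_s$ variables of each sort $s$, is it equivalent to a QCQ with the same supply of variables?

To our knowledge, this question has not been considered before, even for conjunctive queries (CQs).

**Rewriting with Negation.** The answer is no. Let $x_1,\dots,x_5$ have one sort and $y_1,y_2,y_3$ another, and let $\varphi_0$ be the existential closure of
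$$A(x_1,y_1)\land B(x_1,x_2,x_3)\land C(x_2,x_3,x_4,y_2)\land D(x_4,x_5,y_2,y_3)\land E(x_5,y_3,y_1).$$
Any two of the atoms $B,C,D,E$ together contain at least four $x$-variables or three $y$-variables. We shall deduce that no equivalent negation-free sentence makes do with three $x$-variables and two $y$-variables. Now consider the following formulae, in which the arguments of atoms are omitted:
$$
\begin{aligned}
\chi_1(x_2,x_3,y_1)&=\exists x_1\,(A\land B),\\
\chi_2(x_4,y_1,y_2)&=\exists x_2\exists x_3\,(\chi_1\land C),\\
\chi_3(x_1,x_4,y_2)&=\forall y_1\,(\neg A\lor \chi_2),\\
\chi_4(x_1,x_5,y_3)&=\exists x_4\exists y_2\,(\chi_3\land D),\\
\chi&=\exists x_1\exists x_5\exists y_1\exists y_3\,(\chi_4\land E\land A).
\end{aligned}
$$
The sentence $\chi$ is equivalent to $\varphi_0$, and after renaming it uses three $x$-variables and two $y$-variables. Its third line divides out the atom $A$, which was joined in the first line and is joined again in the last. The division trades a free $y$-variable for a free $x$-variable, and so makes room for $D$.

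**Contributions.** Repeated division can save an unbounded factor. Our main result determines its order of growth. A sentence is *positive* if it has no negation; it may use disjunction, equality and both quantifiers.

**Theorem 1 (Main Result).**

1. *For every $r\ge1$ there is a many-sorted self-join-free CQ with $2^{O(r)}$ atoms that is equivalent to a first-order sentence with one variable of each sort, while every equivalent positive sentence has at least $r$ variables of some sort. The arities and the number of sorts grow with $r$.*
2. *If a self-join-free QCQ with $m$ atoms is equivalent to a first-order sentence with $k_s$ variables of each sort $s$, then it can be rewritten into a QCQ with at most $(2+\log_2m)\,k_s$ variables of each sort $s$.*

In particular, the homomorphism preservation theorem cannot be made to respect the number of variables of each sort, even up to a factor independent of the signature.

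**On the role of the number of sorts.** With $d$ sorts, the factor in the second statement can be replaced by $d$, and also by $O(\log d)$ for $d\ge2$. The case $d=1$ is the tightness theorem of [CMT26].

We also show that, for any fixed positive integer weights $w_s$, some rewriting keeps the total weight of the free variables of every subformula within $\sum_sw_sk_s$. Reading $w_s$ as $\log n_s$, a negation-free plan can meet the bound $\prod_s n_s^{k_s}$ once the sizes of the sorts are known. With negation, a single plan meets it for all sizes.

The separation comes from non-monotone graph searching. Our *sweeps* are a variant of the crusades of Bienstock and Seymour [BS91]. It is known that revisiting cleared territory can help when the cost of a position is not its cardinality [Adl04]. The new ingredients are a translation of such a search into an equivalent sentence, and a construction on which the gain is logarithmic. The upper bound combines known techniques, which are credited in Section 6.

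**Organisation.** Section 2 fixes notation. Section 3 describes rewriting without and with negation. Section 4 states the results in full and settles the example above. Section 5 constructs the logarithmic gap, and Section 6 proves the upper bounds. Three routine proofs appear in the appendix.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and $\triangle$ for symmetric difference.

**Graphs.** A *tree decomposition* of a graph assigns a *bag* of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A *hitting set* of a bramble meets all its members.

**Theorem 2 ([ST93]).** *A graph has a tree decomposition with bags of size at most $k$ if and only if each of its brambles has a hitting set of size at most $k$.*

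**Structures and Logic.** Signatures are relational and have sorts $1,\dots,d$. Every variable and every argument position has a sort. A structure has a nonempty universe for each sort, and these universes are disjoint. Two sentences are *equivalent* if they agree on all finite structures. The equivalences that we construct hold on infinite structures too, so our results hold under either reading.

A *QCQ* is a sentence built from relational atoms with $\land,\exists,\forall$, and a *CQ* is a QCQ without $\forall$. It is *self-join-free* if no relation symbol occurs twice. When a QCQ is given, we assume that no variable is quantified twice and no quantifier is vacuous. We write $\mathrm{var}(u)$ for the set of variables of an atom $u$. The *primal graph* of a CQ joins two variables if they occur in a common atom.

A set of variables *fits* $\mathbf k=(k_1,\dots,k_d)$ if it has at most $k_s$ variables of each sort $s$. A formula *fits* $\mathbf k$ if the set of free variables of each subformula does. A sentence with $k_s$ variables of each sort $s$ fits $\mathbf k$. Conversely, a sentence that fits $\mathbf k$ can be written with that supply: delete vacuous quantifiers and rename from the root downwards, giving each quantified variable a name of its sort that no other free variable of its scope has. We therefore work with fitting throughout.

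**Blocks.** The following form of the regions of [CM26, CMT26] is defined by mutual induction.

- A *$\forall$-block* is a formula $\forall Y\,\theta$, where $\theta$ is an atom or an $\exists$-block and $\emptyset\ne Y\subseteq\mathrm{free}(\theta)$.
- An *$\exists$-block* is a formula $\theta=\exists X(\psi_1\land\dots\land\psi_\ell)$ whose *children* $\psi_i$ are atoms or $\forall$-blocks. Every child has a free variable in $X$, and every variable of $X$ is free in some child. Moreover, $X$ is connected when two variables are joined whenever they are free in a common child.

The graph $G_\theta$ of an $\exists$-block has vertex set $X\cup\mathrm{free}(\theta)$. It is the union of cliques on $\mathrm{free}(\psi_1),\dots,\mathrm{free}(\psi_\ell)$ and $\mathrm{free}(\theta)$, which we call its *defining cliques*. This graph is connected.

## 3 Rewriting

### 3.1 Without negation

A *rewriting* of a QCQ is obtained by the rules of [CM26]. They rearrange conjunctions, swap adjacent quantifiers of the same kind, move $\exists x$ past a conjunct in which $x$ is not free, distribute $\forall$ over $\land$, delete vacuous quantifiers, and rename bound variables within their sort.

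**Lemma 3.** *Every QCQ has a rewriting that is a conjunction of atoms and blocks. Given a tree decomposition of $G_\theta$ for every $\exists$-block $\theta$ occurring in it, there is a further rewriting in which the free variables of each subformula lie in one bag or in one atom.*

For a CQ with set of atoms $U$, the *boundary* $\partial F$ of $F\subseteq U$ is the set of variables that occur both in $F$ and in $U\setminus F$. A *branch decomposition* [RS91] is a tree with leaf set $U$ whose inner nodes have degree three. It *fits* $\mathbf k$ if, at every inner node, the set of variables occurring in at least two of the three branches fits $\mathbf k$. In that case, provided $|U|\ge3$, the set $\partial F$ fits $\mathbf k$ whenever $F$ is the set of leaves on one side of an edge.

**Lemma 4.** *Let $\varphi$ be a self-join-free CQ with at least three atoms.*

1. *If $\varphi$ is equivalent to a positive sentence that fits $\mathbf k$, then its primal graph has a tree decomposition whose bags fit $\mathbf k$.*
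2. *If its primal graph has such a tree decomposition, then $\varphi$ has a branch decomposition that fits $\mathbf k$.*

Both lemmas adapt the familiar correspondence between variables and tree decompositions [KV00]. They are proved in the appendix.

### 3.2 With negation

A *sweep* of a set $U$ is a sequence $\emptyset=F_0,F_1,\dots,F_T=U$ of subsets in which each $F_t\triangle F_{t-1}$ is a singleton $\{u_t\}$. An element may be added and removed many times. When $U$ is the set of atoms of a CQ, the *front* at step $t$ is
$$B_t=\partial F_{t-1}\cup\mathrm{var}(u_t).$$

**Lemma 5.** *If a CQ $\varphi$ has a sweep whose fronts fit $\mathbf k$, then $\varphi$ is equivalent to an equality-free first-order sentence that fits $\mathbf k$.*

*Proof.* Put $Z_t=B_t\setminus\partial F_t$. Let $\chi_0$ be the empty conjunction, and let
$$
\chi_t=\begin{cases}\exists Z_t\,(u_t\land\chi_{t-1})&\text{if $u_t$ is added,}\\ \forall Z_t\,(\neg u_t\lor\chi_{t-1})&\text{if $u_t$ is removed.}\end{cases}
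$$
By induction, $\mathrm{free}(\chi_t)\subseteq\partial F_t$, and every subformula introduced at step $t$ has its free variables in $B_t$. Thus $\chi_T$ is a sentence that fits $\mathbf k$.

Fix a structure. We show by induction on $t$ that every assignment $a$ to the variables of $\varphi$ has the following properties.

- (i) If $a$ satisfies all atoms of $F_t$, then $a$ satisfies $\chi_t$.
- (ii) If $a$ satisfies $\chi_t$ and all atoms outside $F_t$, then $\varphi$ is true in the structure.

Both are clear for $t=0$.

*Case 1: $u_t$ is added.* Property (i) follows from the induction hypothesis, using the values of $a$ as witnesses. Every variable of $B_t$ occurs in $F_t$, so no variable of $Z_t$ occurs outside $F_t$. Under the hypothesis of (ii), we can therefore change $a$ on $Z_t$ to satisfy $u_t\land\chi_{t-1}$ while the atoms outside $F_t$ remain true. The new assignment satisfies the hypothesis of (ii) for $t-1$.

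*Case 2: $u_t$ is removed.* Every variable of $B_t$ occurs outside $F_t$, so no variable of $Z_t$ occurs in $F_t$. For (i), any modification of $a$ on $Z_t$ still satisfies $F_t$. If it also satisfies $u_t$, it satisfies $F_{t-1}$ and hence $\chi_{t-1}$. For (ii), the assignment $a$ satisfies $u_t$, because $u_t\notin F_t$. It therefore satisfies $\chi_{t-1}$, and the induction hypothesis applies.

For $t=T$, properties (i) and (ii) say that $\chi_T$ and $\varphi$ have the same truth value. ∎

## 4 Main Results

We begin with the query $\varphi_0$ from the introduction.

**Theorem 6.** *The two-sorted CQ $\varphi_0$ is equivalent to a first-order sentence that fits $(3,2)$, but to no positive sentence that does.*

*Proof.* Add $A,B,C$, remove $A$, and then add $D,E,A$. The numbers of $x$-variables and $y$-variables in the seven fronts of this sweep are
$$(1,1),\ (3,1),\ (3,2),\ (2,2),\ (3,2),\ (2,2),\ (1,1).$$
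Lemma 5 gives the first assertion.

A branch decomposition with five leaves has two disjoint pairs of leaves, each pair having a common neighbour. One of these pairs avoids $A$. Every variable of $\varphi_0$ occurs in two atoms, so at the common neighbour of this pair, each variable of the two atoms occurs in two branches. If the pair is $\{D,E\}$, these variables include three $y$-variables. For each of the other five pairs from $\{B,C,D,E\}$, they include at least four $x$-variables. No branch decomposition fits $(3,2)$, and Lemma 4 completes the proof. ∎

The next two theorems together contain Theorem 1.

**Theorem 7.** *For every $r\ge1$ there is a self-join-free CQ $\varphi_r$, with $2^{O(r)}$ atoms and $2^{O(r^2)}$ sorts and variables, that is equivalent to a first-order sentence fitting $(1,\dots,1)$, but to no positive sentence fitting $(r-1,\dots,r-1)$. The same holds with relations of arity at most two if $2^{O(r^2)}$ atoms are allowed.*

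**Theorem 8.** *Let $\varphi$ be a self-join-free QCQ with $m$ atoms over $d$ sorts. Suppose that $\varphi$ is equivalent to a first-order sentence that fits $\mathbf k\in\mathbb N^d$.*

1. *For any positive integer weights $w_1,\dots,w_d$ on the sorts, $\varphi$ has a rewriting in which the free variables of each subformula have total weight at most $\sum_sw_sk_s$.*
2. *The query $\varphi$ has a rewriting that fits $\lambda\mathbf k$, where*
$$\lambda=\min\bigl\{\,d,\ \ 2+\log_2m,\ \ 3+2\lceil\log_{3/2}(4d+4)\rceil\,\bigr\}.$$

The *gap* of a class of queries is the infimum of the numbers $\lambda$ with the following property: for every $\mathbf k$, a query in the class that is equivalent to a first-order sentence fitting $\mathbf k$ is equivalent to a QCQ fitting $\lambda\mathbf k$.

**Corollary 9.** *The gap of self-join-free QCQs with at most $m$ atoms, over arbitrary many-sorted signatures, is $\Theta(\log m)$. The gap of self-join-free QCQs with at most $d$ sorts is $\Omega(\sqrt{\log d})$ and $O(\log d)$. For two sorts it lies between $4/3$ and $2$.*

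Indeed, the asymptotic bounds follow from Theorems 7 and 8. The bound $4/3$ follows from Theorem 6, since a sentence that fits $\lambda\cdot(3,2)$ with $\lambda<4/3$ also fits $(3,2)$.

## 5 A Logarithmic Gap

This section proves Theorem 7. We first choose a sweep of an abstract set and then build the query around it.

Relative to a sweep of $U$, say that $F\subseteq U$ *splits* a pair $\pi=\{u,v\}$ if it contains exactly one of $u,v$. The pair is *live* at step $t$ if $u_t\in\pi$ or $F_{t-1}$ splits $\pi$. A set of pairs is *independent* if no two of them are live at the same step. The *order* $\mathrm{ord}(F)$ is the largest size of an independent set of pairs that are all split by $F$. A pair split by $F\setminus F'$ is split by $F$ or by $F'$, so
$$\mathrm{ord}(F\setminus F')\le\mathrm{ord}(F)+\mathrm{ord}(F').\tag{1}$$

In a rooted binary tree with leaf set $U$, a *cluster* is the set of leaves below a node.

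**Proposition 10.** *For every $r\ge1$ there is a set $U$ of size $2^{O(r)}$, with a sweep, such that every rooted binary tree with leaf set $U$ has a cluster of order at least $r$.*

The set $U$ will carry a probability measure. If all clusters had small order, we could partition $U$ into boundedly many parts of small order and very small measure. The sweep is designed to force one of these parts to have a larger measure.

### 5.1 Defining the sweep

Fix the parameters
$$c=2r,\qquad q=15c,\qquad \delta=2^{-q-4},\qquad L=5/\delta,\qquad K=10cL,\qquad n=cqL+1 .$$

**Words.** A *word* is a string $w=w_0\cdots w_n$ of bits with $w_0=0$ and $w_n=1$. Its *positions* are $1,\dots,n-1$. For $j\in[n]$, the *threshold word* $\sigma_j$ has bit $1$ exactly at the indices $i\ge j$.

Choose words $h_1,\dots,h_M$, called *hubs*, such that every assignment of bits to at most $q$ positions is matched by at least $2^{-q-1}M$ of them. This is a weak form of almost $q$-wise independence [NN93], and random words suffice. There are at most $(2n)^q$ such assignments, and by the Chernoff bound each fails with probability at most $\exp(-2^{-q}M/8)$. We may thus take $M=2^{q+3}\lceil q\ln(2n)+1\rceil$.

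Let $W$ consist of the words that agree with some hub up to an index $\ell\in\{0,\dots,n-1\}$, and with some threshold word after $\ell$. Then $|W|\le Mn^2$. Increasing $\ell$ one step at a time gives the following property.

> (P) Every threshold word can be turned into every hub within $W$ by changing, one at a time, the positions at which the two differ.

**Slots.** A *slot* is a pair $(i,p)\in[n]\times[K]$, with *phase* $i$ and *layer* $p$. Slots are ordered lexicographically. For a word $w$ and a layer $p$, put
$$\langle w,p\rangle=\{(i,p): w_{i-1}\ne w_i\}.$$
This set of slots has odd size, and it determines $w$ and $p$. In particular, $\langle\sigma_j,p\rangle=\{(j,p)\}$. Define
$$U=\bigl\{\langle w,p\rangle\,\triangle\,\{(i,p)\}\,\triangle\,\{x\}\ :\ w\in W,\ p\in[K],\ i\in[n],\ x\text{ a slot}\bigr\}.$$
Taking $x=(i,p)$ shows that $U$ contains $\langle w,p\rangle$ for all $w\in W$ and $p\in[K]$. Also $|U|\le Mn^4K^2=2^{O(r)}$.

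The sweep visits the slots in order. During slot $x$ it toggles, one at a time, all elements $u\in U$ with $x\in u$: it adds $u$ if $u$ is absent, and removes $u$ otherwise. Every $u\in U$ has odd size, so the sweep ends with all of $U$.

During a slot outside $u\cup v$, the pair $\{u,v\}$ is split exactly when an odd number of slots of $u\triangle v$ have passed. We obtain the following rule.

> (L) If $u\triangle v=\{x,x'\}$, then $\{u,v\}$ is live only during slots of $u\cup v$ and slots between $x$ and $x'$.

### 5.2 Sets of small order

A set $P\subseteq U$ *cuts* position $i$ in layer $p$ if it splits $\{\langle w,p\rangle,\langle w',p\rangle\}$ for some $w,w'\in W$ that differ exactly at position $i$.

**Lemma 11.** *Suppose that $\mathrm{ord}(P)<c$. There are a set $\Lambda_P$ of fewer than $5c$ layers and a set $J_P$ of fewer than $q$ positions such that, whenever $P$ cuts $i$ in $p$, we have $i\in J_P$ or $p\in\Lambda_P$.*

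*Proof.* Suppose that $P$ cuts $i$ in $p$, as witnessed by $w,w'$. Let $x$ run through the slots from $(i,p)$ to $(i+1,p)$. The element $\langle w,p\rangle\triangle\{(i,p)\}\triangle\{x\}$ of $U$ then runs from $\langle w,p\rangle$ to $\langle w',p\rangle$. Hence $P$ splits two consecutive elements of this sequence. By (L), this pair is live only in layer $p$ and in two further slots, both within phases $i$ and $i+1$.

Choose a maximal list $(i_1,p_1),\dots,(i_\ell,p_\ell)$ such that $P$ cuts each $i_a$ in $p_a$, the layers are distinct, and any two of the positions differ by at least two. Take one split pair as above for each entry.

The further slots of different entries lie in different phases. Two of the chosen pairs can therefore be live together only if a further slot of one lies in the layer of the other. The graph on $[\ell]$ that records these overlaps has at most $2\ell$ edges. By Turán's theorem it has an independent set of size at least $\ell/5$. It follows that $\ell\le5\,\mathrm{ord}(P)<5c$.

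Let $\Lambda_P=\{p_1,\dots,p_\ell\}$, and let $J_P$ consist of the positions at distance at most one from some $i_a$. Then $|J_P|\le3\ell<q$, and the maximality of the list gives the conclusion. ∎

We also need a standard way of cutting up a tree, proved in the appendix.

**Lemma 12.** *Let $0<\delta<1$, and let $\mu$ be a probability measure on the leaves of a rooted binary tree that gives each leaf measure at most $\delta$. The leaves can be partitioned into at most $5/\delta$ parts of measure at most $2\delta$, each of which is a cluster or a difference of two clusters.*

*Proof of Proposition 10.* Let $\mu$ be the distribution of $\langle h_a,p\rangle$ for uniform $(a,p)\in[M]\times[K]$. Every element of $U$ has measure at most $1/K\le\delta$.

Suppose that all clusters of some tree have order less than $r$. By Lemma 12 and (1), the set $U$ has a partition into at most $L$ parts, each of measure at most $2\delta$ and order less than $c$. Let $\Lambda$ and $J$ be the unions of the sets $\Lambda_P$ and $J_P$ over all parts $P$. Then $|\Lambda|<5cL=K/2$ and $|J|<qL$. As $n-1=cqL$, some interval $I$ of $c$ consecutive positions avoids $J$.

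Fix a layer $p\notin\Lambda$. The words $\sigma_j$ and $\sigma_{j+1}$ differ exactly at position $j$, and no part cuts a position of $I$ in $p$. So the elements $\langle\sigma_j,p\rangle$ with $j\in I$ all lie in one part, which we call $P(p)$.

Next suppose that $P(p)\ne P(p')$ for two layers outside $\Lambda$. Then $P(p)$ splits all $c$ pairs $\{\langle\sigma_j,p\rangle,\langle\sigma_j,p'\rangle\}$ with $j\in I$. By (L), the pair with index $j$ is live only in phase $j$. These pairs are therefore independent, which contradicts $\mathrm{ord}(P(p))<c$. Thus $P(p)$ is the same part $P$ for every $p\notin\Lambda$.

Finally, fix $j\in I$. At least $2^{-q-1}M$ hubs agree with $\sigma_j$ on $J_P$. For such a hub $h$, property (P) leads from $\sigma_j$ to $h$ without changing a position of $J_P$. Hence $\langle h,p\rangle\in P$ for every $p\notin\Lambda$. We conclude that
$$\mu(P)\ge2^{-q-1}\cdot\tfrac12=4\delta,$$
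which is a contradiction. ∎

### 5.3 Defining the query

*Proof of Theorem 7.* Take $U$ and its sweep from Proposition 10. Introduce a sort for each independent set $S$ of exactly $r$ pairs, and a variable $x_{S,\pi}$ of that sort for each $\pi\in S$. For each $u\in U$, form an atom with a new relation symbol whose arguments are the variables $x_{S,\pi}$ with $u\in\pi$. Let $\varphi_r$ be the existential closure of the conjunction of these atoms. It has $|U|$ atoms and at most $|U|^{2r}$ sorts, each with $r$ variables.

The variable $x_{S,\pi}$ lies in the front at step $t$ exactly when $\pi$ is live at that step. Every front therefore fits $(1,\dots,1)$, and Lemma 5 gives the first-order sentence.

Root any branch decomposition of $\varphi_r$ by subdividing an edge. Some cluster $F$ has order at least $r$, so $\partial F$ contains all $r$ variables of some sort. Thus no branch decomposition fits $(r-1,\dots,r-1)$. By Lemma 4, no tree decomposition of the primal graph has all its bags fitting this vector, and no equivalent positive sentence fits it.

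For the last assertion, replace each atom of arity greater than two by a conjunction of new binary atoms, one for each pair of its variables. Make the same replacement in the first-order sentence. This preserves both equivalence and fitting. The primal graph is unchanged, so Lemma 4(1) gives the same lower bound. ∎

## 6 Proof of Theorem 8

Throughout this section, $\varphi$ is a self-join-free QCQ, written as a conjunction of atoms and blocks, and $\chi$ is an equivalent first-order sentence that fits $\mathbf k$. We show that every bramble of every graph $G_\theta$ has a hitting set that fits $\mathbf k$, and then derive the required decompositions.

The first step uses the parity structures of [CFI92, BC19]. Copying the bound variables of a block an odd number of times is an idea of Göbel, Goldberg and Roth [GGR24]. The simulation of relations by blocks follows [CMT26], with one change. There, a witness may copy the value of another variable, which would let a variable of one sort stand in for a variable of another. Here each witness depends on only one of many parallel edges.

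### 6.1 Variable-sorted structures

A *variable-sorted structure* for $\varphi$ gives each variable $v$ its own nonempty finite domain $D_v$, and gives each atom a relation over the domains of its arguments. The domains are taken to be disjoint.

As in [CMT26], it is converted into an ordinary structure. The universe of sort $s$ is the union of the domains of the variables of sort $s$, or a single point if there are none. Call an entry of a tuple *legal* for an atom if it lies in the domain of the variable at that position. A tuple with only legal entries keeps its truth value. Any other tuple is in the relation exactly when all its illegal entries are at positions of universally quantified variables.

The conversion preserves the truth of $\varphi$. To see this, consider the evaluation game on a prenex form. An illegal existential move falsifies an atom and loses. An illegal universal move can be treated as a fixed legal one, since it makes every atom containing that variable true as long as the existential moves are legal.

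**Lemma 13.** *The set of variables of each atom of $\varphi$ fits $\mathbf k$.*

*Proof.* Take singleton domains and full relations, and obtain a second structure by emptying the relation of an atom $u$. The converted structures disagree on $\varphi$ and differ in only one tuple. This tuple has a different entry for each variable of $u$. If $\mathrm{var}(u)$ did not fit $\mathbf k$, no atom of $\chi$ could take this tuple as its value, and $\chi$ could not distinguish the two structures. ∎

In particular, $k_s\ge1$ for every sort $s$ that occurs in $\varphi$.

### 6.2 Simulating relations by blocks

Let $\mathcal E$ be a nonempty finite set, and let $\Gamma=\mathbb F_2^{\mathcal E}$. An object on which $\Gamma$ acts is *small* if, for some $e\in\mathcal E$, it is fixed by every $\gamma$ with $\gamma(e)=0$. We call such an $e$ its *support*.

Suppose that $\Gamma$ acts on the domains $D_z$ of the free variables of a formula. A *box* is a tuple $\beta=(\beta_z)_z$ of sets $\beta_z\subseteq D_z$, and it stands for their product. The group acts on boxes coordinatewise. When we describe a box, coordinates that are not mentioned are unrestricted.

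**Lemma 14.** *Let $\psi$ be an atom or block of $\varphi$ with at least one free variable. Let $Q$ be the union of a $\Gamma$-invariant set $\mathcal B$ of small boxes over its free variables. One can give the bound variables of $\psi$ domains on which $\Gamma$ acts with all elements small, and give its atoms invariant relations, so that:*

- *if $\psi$ is an $\exists$-block, it defines $Q$;*
- *if $\psi$ is a $\forall$-block, it defines the complement of $Q$;*
- *if $\psi$ is an atom, it defines whichever of the two is desired.*

*Proof.* By adding the empty box, assume that $\mathcal B\neq\emptyset$. We use induction on $\psi$. The atomic case is immediate.

Let $\psi=\forall Y\theta$. Give one variable $y\in Y$ a copy of $\mathcal B$ as its domain, and give the other variables of $Y$ singletons. By induction, let $\theta$ define the union of the boxes "$y=\beta$ and $z\notin\beta_z$", for $\beta\in\mathcal B$ and $z\in\mathrm{free}(\psi)$. Then $\psi$ holds of a tuple exactly when the tuple lies in no box of $\mathcal B$.

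Let $\psi=\exists X\bigwedge_i\psi_i$. Give each variable of $X$ a copy of $\mathcal B$. We want $\psi_i$ to say that its variables from $X$ have a common value $\beta$, and that each of its other free variables $z$ lies in $\beta_z$. The complement of this relation is the union of the boxes "$x=\beta$ and $x'\ne\beta$" and "$x=\beta$ and $z\notin\beta_z$", where $x,x'\in X$ and $z\notin X$ are distinct free variables of $\psi_i$. So the induction hypothesis applies to each child, and different children share no relation symbol or bound variable. Since $X$ is connected, all its variables must take the same value, and $\psi$ defines $Q$.

In both cases the new boxes form an invariant set. Each is fixed whenever its $\beta$ is fixed, and so is small. ∎

### 6.3 Hitting every bramble

**Lemma 15.** *For each $\exists$-block $\theta$ of $\varphi$, every bramble of $G_\theta$ has a hitting set that fits $\mathbf k$.*

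*Proof.* Write $\theta=\exists X\bigwedge_i\psi_i$ and $Z=\mathrm{free}(\theta)$. Suppose that no set fitting $\mathbf k$ hits the bramble $\mathcal M$. By Lemma 13, $G_\theta$ then has at least two vertices. We construct two finite structures that disagree on $\varphi$ and agree on $\chi$.

***The structures.*** Fix an odd number $N>\sum_sk_s$. Form a multigraph $H$ on $Z$ together with disjoint copies $X^1,\dots,X^N$ of $X$. If $Z=\emptyset$, use only the copy $X^1$. Write $x^j$ for the copy of $x$ in $X^j$, and put $z^j=z$ for $z\in Z$. Whenever distinct variables $x\in X$ and $v$ are free in a common child, join $x^j$ to $v^j$ by $N$ parallel edges, for each copy $j$. Each copy is connected and has a neighbour of every vertex of $Z$. Let $\mathcal E$ be the edge set of $H$.

For $v\in X\cup Z$, let $D_v$ consist of all pairs $(v^j,f)$, where $f$ maps the edges at $v^j$ to $\mathbb F_2$. We say that this element *sits at* $v^j$. Each $\gamma\in\Gamma=\mathbb F_2^{\mathcal E}$ acts on it by adding its restriction to $f$.

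We make each child $\psi_i$ say that the values of its variables from $X$ sit in one copy, and that any two of its values agree on their common edges. A violation is either a choice of two different copies or a disagreement on one edge. The violations thus form the union of an invariant set of small boxes, and Lemma 14 applies.

Give all remaining variables singleton domains and all remaining atoms full relations. Convert the result into an ordinary structure $\mathcal A$. The group $\Gamma$ acts on $\mathcal A$ by automorphisms, and every element that sits at no vertex is small.

For $t\colon V(H)\to\mathbb F_2$, obtain the induced substructure $\mathcal A_t$ by deleting each element $(v^j,f)$ with $\sum_ef(e)\ne t(v^j)$. Every vertex of $H$ has an edge, so no domain becomes empty. The children still define the stated relations, because the domains of their bound variables are untouched.

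***The query $\varphi$ holds in $\mathcal A_t$ exactly when $\sum t=0$.*** We may evaluate $\varphi$ before the conversion. Given values $(z,f_z)$ for $z\in Z$, define the *defect* of copy $j$ to be
$$\varepsilon_j=\sum_{x\in X}t(x^j)+\sum_{z\in Z}\ \sum_{e\text{ between $z$ and }X^j}f_z(e).$$
On a connected graph, prescribed parities at the vertices can be realised by edge labels exactly when they sum to zero. Since $X$ is connected, witnesses for $X$ must all sit in one copy. So $\theta$ holds exactly when some defect is zero. Note also that $\sum_j\varepsilon_j=\sum t$, and that the number of copies is odd.

If $\sum t=0$, some defect is always zero. Then $\theta$ is always true, and so is $\varphi$.

Suppose that $\sum t=1$. If $Z=\emptyset$, then $\theta$ is a false conjunct of $\varphi$. Otherwise $\theta$ occurs in a block $\forall Y\theta$, and we pick $y\in Y\subseteq Z$. Under any assignment, an even number of copies have defect zero. Flip $f_y$ on one edge into each of them. This preserves the parity of $f_y$ and makes every defect one. So $\forall Y\theta$ is always false, and so is $\varphi$.

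***The sentence $\chi$ does not detect the parity.*** Identify each vertex $v$ of $G_\theta$ with $v^1$. Fix a vertex $o$ in some member of $\mathcal M$, and write $\mathbf 1_o$ for its indicator function. For $\gamma\in\Gamma$, let $\deg\gamma$ map each vertex of $H$ to the sum of $\gamma$ over the incident edges. Then $\gamma$ is an isomorphism from $\mathcal A_t$ to $\mathcal A_{t+\deg\gamma}$.

An assignment $a$ in $\mathcal A_0$ *occupies* a vertex $v$ of $G_\theta$ if one of its values lies in $D_v$. Call $\gamma$ *safe* for $a$ if $\deg\gamma=\mathbf 1_o+\mathbf 1_\rho$, where $\rho$ belongs to a member of $\mathcal M$ with no occupied vertex. In that case $\gamma a$ is an assignment in $\mathcal A_{\mathbf 1_o}$. We claim that, for every subformula $\eta$ of $\chi$, every assignment $a$ of its free variables in $\mathcal A_0$, and every $\gamma$ that is safe for $a$,
$$(\mathcal A_0,a)\models\eta\iff(\mathcal A_{\mathbf 1_o},\gamma a)\models\eta .$$

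For atoms, including equalities, this holds because $\gamma$ is an automorphism of $\mathcal A$. Connectives and vacuous quantifiers are immediate, and $\forall$ reduces to $\exists$ by negation. So let $\eta=\exists x\,\eta'$ with $x$ free in $\eta'$, and consider a witness $b$ in either structure.

If $b$ sits at no vertex, transfer it by $\gamma$, which is its own inverse and remains safe.

Otherwise $b\in D_v$ for a vertex $v$ of $G_\theta$ with the same sort as $x$. Since $\mathrm{free}(\eta')$ fits $\mathbf k$, so does the set consisting of $v$ and the vertices occupied by $a$. Some $M'\in\mathcal M$ avoids this set. Let $\rho\in M\in\mathcal M$ witness that $\gamma$ is safe, and choose a path in the connected set $M\cup M'$ from $\rho$ to a vertex $\rho'\in M'$. No vertex of this path is occupied by $a$.

Turn the path into a walk in $H$. For an edge with an end in $X$, use copy $1$. For an edge within $Z$, go through a copy in which no value of $a$ sits. At each step choose a parallel edge that is not the support of a small value of $a$, having fixed one support for each such value. These choices are possible because $a$ has fewer than $N$ values.

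Let $\xi\in\Gamma$ count the edges of the walk modulo two. Then $\xi$ fixes every value of $a$, and $\deg\xi=\mathbf 1_\rho+\mathbf 1_{\rho'}$. Put $\gamma'=\gamma+\xi$, so that $\gamma'a=\gamma a$. As $\rho'\ne v$, the map $\gamma'$ is a bijection between the elements of $D_v$ in $\mathcal A_0$ and those in $\mathcal A_{\mathbf 1_o}$. It is also safe for every extension of $a$ by an element of $D_v$. The induction hypothesis for $\eta'$ now transfers the witness, which proves the claim.

The zero vector is safe for the empty assignment, with $\rho=o$. Thus $\mathcal A_0$ and $\mathcal A_{\mathbf 1_o}$ agree on $\chi$ and disagree on $\varphi$, a contradiction. ∎

### 6.4 From brambles to decompositions

By Lemmas 3 and 13, it remains to find suitable tree decompositions of each graph $G=G_\theta$.

***Weighted width and the factor $d$.*** Form $G'$ by replacing each vertex of sort $s$ with a clique of $w_s$ vertices, and joining the cliques of adjacent vertices completely. A bramble of $G'$ projects to a bramble of $G$. By Lemma 15 the projection has a hitting set that fits $\mathbf k$. Its preimage hits the original bramble and has size at most $\sum_sw_sk_s$. By Theorem 2, $G'$ has a tree decomposition with bags of at most this size.

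Replace each bag by the set of vertices of $G$ whose entire clique it contains. This gives a tree decomposition of $G$, since cliques lie in bags and a nonempty intersection of subtrees is a subtree. Theorem 8(1) follows.

Now take $w_s$ proportional to $1/k_s$ on the sorts with $k_s\ge1$. A bag with $b_s$ vertices of sort $s$ then satisfies $\sum_sb_s/k_s\le d$, so it fits $d\mathbf k$.

***Balanced separators.*** The two logarithmic bounds use the recursive method of balanced separators [RS86, AGG07]. Give nonnegative weights to some cliques of $G$. Then there is a set $S$ that fits $\mathbf k$ and is *balanced*: the cliques meeting any one component of $G-S$ carry at most half of the total weight. Otherwise, choose a component violating this condition for every $S$ that fits $\mathbf k$. Any two chosen components meet a common clique. They thus form a bramble with no hitting set that fits $\mathbf k$, contrary to Lemma 15.

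For a connected set $C$, let $N(C)$ be the set of its neighbours outside $C$. Starting from $C=V(G)$, choose a nonempty $Y\subseteq C$, create the bag $N(C)\cup Y$, and attach below it the results for the components of $C\setminus Y$. Any such choices produce a tree decomposition.

***The factor $2+\log_2m$.*** Give weight one to each defining clique that meets $C$. Take a balanced set $S$, and put $Y=S\cap C$. Each component of $C\setminus Y$ meets at most half as many defining cliques as $C$; in particular, $Y\ne\emptyset$. There are at most $m+1$ defining cliques, so the recursion has at most $1+\log_2(m+1)\le2+\log_2m$ levels. Each bag lies in the union of the sets $Y$ chosen on its branch, and each of these fits $\mathbf k$.

***The factor $O(\log d)$.*** We maintain an *age* for each vertex of $N(C)$. A vertex of sort $s$ and age $g$, regarded as a one-element clique, has weight $(3/2)^g/k_s$. Take a balanced set $S$ and any $v\in C$, and put $Y=(S\cap C)\cup\{v\}$.

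Let $C'$ be a component of $C\setminus Y$. The vertices of $N(C')$ in $S\cup\{v\}$ receive age zero, and have total weight at most $d+1$. All other vertices of $N(C')$ belong to $N(C)$ and to the component of $G-S$ containing $C'$. Their ages increase by one. So if $N(C)$ has weight $\Phi$, then $N(C')$ has weight at most $d+1+\frac34\Phi$. The weight starts at zero and hence never exceeds $4d+4$.

Put $g_0=\lceil\log_{3/2}(4d+4)\rceil$. Over the vertices of age at least $g_0$, the numbers $1/k_s$ sum to at most one, so these vertices form a set that fits $\mathbf k$. Each of the $g_0$ younger age classes fits $2\mathbf k$, and so does $Y$. Every bag therefore fits $(2g_0+3)\mathbf k$. This completes the proof of Theorem 8. ∎

## 7 Conclusions

For self-join-free QCQs, rewriting minimises the number of variables when there is one sort. With two sorts this already fails for a CQ. Over arbitrary many-sorted signatures, rewriting comes within a factor of first-order logic that is logarithmic in the number of atoms, and this order of growth is attained.

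Two quantitative questions remain. One is whether the gap for $d$ sorts is $\Theta(\log d)$. The construction of Section 5 spends a sort on every independent set of $r$ pairs, and a more economical one might close the distance. The other is the exact gap for two sorts.

We also do not know whether it is decidable if a given self-join-free CQ is equivalent to a first-order sentence that fits a given vector. For positive sentences, Lemmas 3 and 4 reduce this question to the existence of a tree decomposition. For first-order sentences, Lemma 5 gives a sufficient condition and Lemma 15 a necessary one.

## References

[Adl04] I. Adler. Marshals, monotone marshals, and hypertree-width. *Journal of Graph Theory* 47, 2004.

[AGG07] I. Adler, G. Gottlob and M. Grohe. Hypertree width and related hypergraph invariants. *European Journal of Combinatorics* 28, 2007.

[BC19] S. Bova and H. Chen. How many variables are needed to express an existential positive query? *Theory of Computing Systems* 63, 2019.

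[BS91] D. Bienstock and P. Seymour. Monotonicity in graph searching. *Journal of Algorithms* 12, 1991.

[CFI92] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[CM26] H. Chen and S. Mengel. Optimally rewriting formulas and database queries: a confluence of term rewriting, structural decomposition, and complexity. *Logical Methods in Computer Science*, 2026. arXiv:2411.10229.

[CMT26] H. Chen, F. Mogavero and S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.

[GGR24] A. Göbel, L. A. Goldberg and M. Roth. The Weisfeiler-Leman dimension of conjunctive queries. arXiv:2310.19006, 2024.

[KV00] P. G. Kolaitis and M. Y. Vardi. Conjunctive-query containment and constraint satisfaction. *Journal of Computer and System Sciences* 61, 2000.

[NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.

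[Ros25] B. Rossman. Equi-rank homomorphism preservation theorem on finite structures. *CSL 2025*, LIPIcs 326, article 6.

[RS86] N. Robertson and P. Seymour. Graph minors II. Algorithmic aspects of tree-width. *Journal of Algorithms* 7, 1986.

[RS91] N. Robertson and P. Seymour. Graph minors X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B* 52, 1991.

[ST93] P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58, 1993.

## A Omitted Details From Section 3

### A.1 Proof of Lemma 3

Work from the atoms upwards, keeping bound variables distinct by renaming. Suppose that the scope of a quantifier is already a conjunction of atoms and blocks. A quantifier $\forall y$ is distributed over the conjuncts and deleted where it is vacuous. Each remaining copy starts or extends a $\forall$-block. A quantifier $\exists x$ is restricted to the conjuncts in which $x$ is free, and the leading quantifiers of the $\exists$-blocks among them are pulled out. The resulting set of bound variables is connected through $x$, so we obtain an $\exists$-block.

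For the second assertion, root the decomposition of $G_\theta$ at a bag containing $\mathrm{free}(\theta)$, and assign each child of $\theta$ to a bag containing its free variables. At each node, conjoin the children assigned there with the formulae built at the nodes directly below. Then quantify the bound variables of $\theta$ whose highest bag is at that node. This only rearranges conjuncts and moves existential quantifiers, and each new subformula has its free variables in a bag.

The subformulae within the prefix of a block $\forall Y\theta$ have their free variables in $\mathrm{free}(\theta)$. This set is the set of variables of an atom or a clique of $G_\theta$. ∎

### A.2 Proof of Lemma 4

(1) Let $\chi$ be the positive sentence. Let $\mathcal C$ be the structure whose elements are the variables of $\varphi$ and whose tuples are its atoms, with $k_s+1$ isolated elements added to each sort $s$. Then $\mathcal C\models\chi$.

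Call a formula *primitive positive* if it is built from atoms and equalities with $\land$ and $\exists$. We claim that, whenever $(\mathcal C,a)\models\eta$ for a subformula $\eta$ of $\chi$, there is a primitive positive formula $\psi$ that fits $\mathbf k$, has $\mathrm{free}(\psi)\subseteq\mathrm{free}(\eta)$, holds in $(\mathcal C,a)$, and entails $\eta$.

Atoms and conjunctions are immediate. For a disjunction choose a true disjunct, and for an existential quantifier choose a witness. For $\eta=\forall y\,\eta'$, give $y$ an isolated value that no free variable of $\eta$ has, and obtain $\psi'$ for $\eta'$. Rename its bound variables apart. Every variable linked to $y$ by equalities in $\psi'$ takes this isolated value in a satisfying assignment. So none of them occurs in a relational atom, and none is a free variable other than $y$. Their common value is therefore irrelevant in every structure. Thus $\psi=\exists y\,\psi'$ entails $\forall y\,\psi'$, and hence $\eta$. This proves the claim.

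Apply the claim to $\chi$, and rename the bound variables of the resulting sentence $\psi$ apart. Let $\mathcal D$ be the structure whose elements are the variables of $\psi$, identified along its equalities, and whose tuples are its relational atoms. Add a point to any empty sort.

Take the syntax tree of $\psi$, and use the images of the sets of free variables as bags. Every bag fits $\mathbf k$, and every tuple of $\mathcal D$ lies in a bag. The bags containing any given element form a connected set, because equated variables share a bag.

The finite structure $\mathcal D$ satisfies $\psi$, hence $\chi$, hence $\varphi$. A satisfying assignment maps the variables of $\varphi$ into $\mathcal D$. Since $\mathcal C\models\psi$, there is also a homomorphism from $\mathcal D$ to $\mathcal C$. The composition satisfies the atoms of $\varphi$ in $\mathcal C$. It is therefore the identity, as each relation of $\mathcal C$ used in $\varphi$ has exactly one tuple. The first map is thus injective, and the preimages of the bags form the required decomposition.

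(2) For each atom, attach a new leaf to a bag containing its variables. Split nodes of degree greater than three, copying their bags. Keep the smallest subtree containing the new leaves, and suppress nodes of degree two. A variable that occurs in two branches at an inner node belongs to the bag of that node. ∎

## B Omitted Details From Section 5

### B.1 Proof of Lemma 12

Call a node *heavy* if its cluster has measure greater than $\delta$, and *light* otherwise. The root is heavy and the leaves are light. The clusters of the light children of heavy nodes therefore partition the leaves. We group them as follows.

Heavy nodes with no heavy child have disjoint clusters, so there are fewer than $1/\delta$ of them. Make each of their children a part. This gives fewer than $2/\delta$ parts.

There are also fewer than $1/\delta$ nodes with two heavy children. The nodes with exactly one heavy child form maximal downward chains, each ending just above a heavy node with zero or two heavy children. So there are fewer than $2/\delta$ chains. Going down each chain, collect the clusters of the light children into a group, and close the group as soon as its measure exceeds $\delta$.

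Each group has measure at most $2\delta$ and is a difference of two clusters. There are fewer than $1/\delta$ closed groups, and at most one unfinished group for each chain. The total number of parts is at most $5/\delta$. ∎
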